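\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{main-result*}{Main result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\oa}{\mathsf{a}}
\newcommand{\oc}{\mathsf{c}}
\newcommand{\ot}{\mathsf{t}}
\newcommand{\ow}{\mathsf{w}}
\newcommand{\oA}{\mathsf{A}}
\newcommand{\oC}{\mathsf{C}}
\newcommand{\oT}{\mathsf{T}}
\newcommand{\oX}{\mathsf{X}}
\newcommand{\oH}{\mathsf{H}}
\newcommand{\oU}{\mathsf{U}}
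\newcommand{\oV}{\mathsf{V}}

\title{A sharp threshold for sparse random quantum expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study quantum channels on $\CC^n$ built from $d$ i.i.d.\ Kraus operators with independent centered entries and a doubly stochastic variance profile $\eta$. If the standardized entries are sub-Gaussian, the second singular value is with high probability $O(s_2(\eta)+d^{-1/2}+\max_{i,j}\eta_{ij}\log n/d)$, provided that $d\geq6$ and that the last term is below a small constant. This removes the hypothesis $d\geq(\log n)^{12}$ from a theorem of Lancien and Youssef. The order is exact for i.i.d.\ real weights on any regular graph of degree at most $n^{1/8}$. In particular, for $d\to\infty$, taking $d$ random entrywise signings of a $d$-regular graph with second singular value $O(\sqrt d)$ gives an optimal quantum expander if and only if $d$ is at least of order $(\log n)^{2/3}$. For $d\gg(\log n)^{2/3}$ we also find the exact leading constant.
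\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quantum states and channels} \hfill\vspace{0.1cm}

A state on $\CC^n$ is a positive semidefinite matrix $\rho\in\mathcal M_n(\CC)$ of trace one. A map of the form $\Phi(X)=\sum_{s=1}^dK_sXK_s^*$ is completely positive (CP), and has Kraus rank at most $d$. It is a quantum channel if it is also trace-preserving (TP), that is, if $\sum_sK_s^*K_s=I$. We equip $\mathcal M_n(\CC)$ with the Hilbert--Schmidt inner product. Then $\Phi$ has the same singular values $s_1\geq s_2\geq\cdots$ and eigenvalues $|\lambda_1|\geq|\lambda_2|\geq\cdots$ as its matrix $\sum_sK_s\otimes\overline K_s$ on $\CC^n\otimes\CC^n$. The depolarizing channel $\Pi(X)=\tr(X)I/n$ has matrix $\psi\psi^*$, where $\psi=n^{-1/2}\sum_i|i\rangle\otimes|i\rangle$.

\subsection{Quantum expanders} \hfill\vspace{0.1cm}

A quantum expander is a channel with few Kraus operators that nevertheless behaves like $\Pi$: its second singular value is small, and its fixed state has large von Neumann entropy. In high dimension, $1/\sqrt d$ is the smallest order that $s_2$ can have with $d$ Kraus operators \cite{Has,Tim}. Following \cite{LY}, we call a sequence of channels an \emph{optimal} expander if $s_2=O(1/\sqrt d)$.

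We consider the following model. Let $W$ be an $n\times n$ random matrix with independent centered entries, whose variances form a doubly stochastic matrix $\eta$, and put $\eta_*=\max_{i,j}\eta_{ij}$. Given independent copies $W_1,\dots,W_d$ of $W$, set
\begin{equation}\label{eq:model}
\Phi(X)=\frac1d\sum_{s=1}^dW_sXW_s^*,\qquad \Sigma=\frac1d\sum_{s=1}^dW_s^*W_s,\qquad \tilde\Phi(X)=\Phi\big(\Sigma^{-1/2}X\Sigma^{-1/2}\big).
\end{equation}
The map $\Phi$ is TP on average. The map $\tilde\Phi$ is defined when $\Sigma$ is invertible, and is then a channel.

\subsection{Previously known results and our contribution} \hfill\vspace{0.1cm}

Optimal expansion is known for Kraus operators that are Haar unitaries \cite{Has,Pis,Tim}, blocks of a Haar isometry \cite{GJN}, or matrices with i.i.d.\ Gaussian entries \cite{Pis,LPG}. There are also explicit examples coming from representation theory \cite{IJJS,Jai}. For less symmetric random models, the available results need a growing number of Kraus operators. Unitary $2$-designs are treated in \cite{Lan} for $d\gg(\log n)^4$, and the bounds of \cite{Fuk} lose a factor $\sqrt{\log n}$. The limit theorems of \cite{LOY} allow fixed $d$, but describe the bulk of the spectrum and not its edge.

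The closest work is that of Lancien and Youssef \cite{LY}, who introduced the model \eqref{eq:model}. They assume that $s_2(\eta)=O(1/\sqrt d)$ and that, for some constants $K$ and $\beta\geq0$,
\begin{equation}\label{eq:moments}
\big(\E|W_{ij}|^{2p}\big)^{1/p}\leq Kp^\beta\eta_{ij}\qquad\text{for all }i,j\text{ and all integers }p\geq1.
\end{equation}
Using the concentration inequalities of \cite{BBvH,BrvH}, they prove that $s_2(\Phi)$ and $s_2(\tilde\Phi)$ are $O(1/\sqrt d)$ with probability $1-O(d^{-1/4})$ when
\begin{equation}\label{eq:LY}
(\log n)^{12}\leq d\leq n^2\qquad\text{and}\qquad\eta_*=O\big((\log n)^{-\max(\beta,2)}\big).
\end{equation}
In particular, an optimal $d$-regular classical expander with $d\geq(\log n)^{12}$ can be turned into an optimal quantum expander with $d$ Kraus operators.

We replace \eqref{eq:LY} by a single condition, show that this condition is necessary, and compute the leading constant.

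\begin{main-result*}[Informal]
Assume \eqref{eq:moments}, let $\gamma=\max(\beta,1)$, and set
\begin{equation}\label{eq:b}
b=s_2(\eta)+\frac1{\sqrt d}+\frac{\eta_*(\log n)^\gamma}{d}.
\end{equation}
\begin{enumerate}
\item For all $n\geq2$ and $d\geq1$, we have $s_2(\Phi)\leq Cb$ with probability at least $1-2/n$. The same holds for $\tilde\Phi$ if $d\geq6$ and $\eta_*(\log n)^\gamma\leq cd$.
\item If $n,d\to\infty$, $\theta=\sqrt d\,s_2(\eta)$ stays bounded and $\eta_*(\log n)^\gamma=o(\sqrt d)$, then $\sqrt d\,s_2(\Phi)$ and $\sqrt d\,s_2(\tilde\Phi)$ equal $\varphi(\theta)+o(1)$ in probability, where
\begin{equation}\label{eq:phi}
\varphi(\theta)=\max_{0\leq a\leq1}\big(2a+\theta(1-a^2)\big)=\begin{cases}2&\text{if }\theta\leq1,\\ \theta+1/\theta&\text{if }\theta\geq1.\end{cases}
\end{equation}
\item Suppose that $W$ consists of i.i.d.\ real weights on a regular graph of degree at most $n^{1/8}$. If $\gamma>1$, suppose also that their tails are as heavy as \eqref{eq:moments} permits. Then $s_2(\Phi)$, and $s_2(\tilde\Phi)$ when it is defined, are at least $c\min(1,b)$ with high probability.
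\end{enumerate}
\end{main-result*}

The precise statements are Corollary~\ref{cor:order} and Theorems~\ref{th:limit} and~\ref{th:lower}. When $s_2(\eta)=O(1/\sqrt d)$, the condition for optimal expansion is thus $\eta_*(\log n)^\gamma=O(\sqrt d)$, with $d$ above a constant in the case of $\tilde\Phi$. Since $\eta_*\leq s_2(\eta)+1/n$, this condition follows from \emph{either one} of the two hypotheses in \eqref{eq:LY}. It allows a bounded Kraus rank when $\eta_*=O((\log n)^{-\gamma})$. For random signs on a $d$-regular graph it reads $d\gtrsim(\log n)^{2/3}$, and the exponent $2/3$ cannot be lowered (Corollary~\ref{cor:graphs}).

The proof does not regard $\sum_sW_s\otimes\overline W_s$ as a sum of $d$ independent matrices. Nor does it use the general matrix chaos inequalities of \cite{BLNvH}, which involve logarithmic factors and unspecified constants. We replace the entries by operators with the same moments, split these into creation and annihilation parts and a remainder, and estimate them on vectors of degree $O(\log n)$. Such decompositions are classical in quantum probability \cite{AB}. Their use for matrix concentration has been developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}.

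Two ingredients are specific to our argument. One is a non-self-adjoint model for general entries (Lemma~\ref{lem:site}), built from the Boolean cumulants of \cite{SW}. The other is an estimate for the creation of two particles belonging to the same Kraus operator (Lemma~\ref{lem:pair}), which is responsible for the correct threshold. The form of our norm bound is modelled on that of \cite{BvH}. The function $\varphi$ is familiar from the Baik--Ben Arous--P\'ech\'e transition \cite{BBP,BGN}. As for sparse random graphs \cite{KS}, the obstruction below the threshold comes from a few atypical vertices.

\subsection{Organization of the paper and notation} \hfill\vspace{0.1cm}

Section~\ref{sec:norm} proves the operator norm estimate. Section~\ref{sec:channels} contains the upper and lower bounds for channels, and Section~\ref{sec:summary} lists what remains open.

Throughout, $n\geq2$ and $d\geq1$. We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The matrix units are $E_{ij}=|i\rangle\langle j|$, and $J$ is the all-ones matrix. For $B\in\mathcal M_n(\CC)$ we set
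\[\hat B=\sum_{i,j}B_{ij}E_{ij}\otimes E_{ij},\qquad \Delta=\hat I.\]
So $\Delta$ is the projection on the span of the vectors $|i\rangle\otimes|i\rangle$, and $\hat B=\Delta\hat B\Delta$ is a copy of $B$ on that span. Unless stated otherwise, $C$ denotes constants depending only on $\gamma$, and $C_\delta$ may also depend on $\delta$.

\section{Operator norm estimate for an arbitrary number of tensor products}\label{sec:norm}

\subsection{Random matrix model} \hfill\vspace{0.1cm}

Let $W$ be a real or complex $n\times n$ random matrix with the following properties.

\begin{assumption}\label{a:indep}
The entries $W_{ij}$ are independent and centered, with $\E|W_{ij}|^2=\eta_{ij}$.
\end{assumption}

\begin{assumption}\label{a:sub}
All row sums and column sums of $\eta$ are at most $1$.
\end{assumption}

\begin{assumption}\label{a:bernstein}
For some $\gamma\geq1$ and $\kappa>0$, we have $\E|W_{ij}|^{k+2}\leq\eta_{ij}\kappa^{k/2}(k!)^{\gamma/2}$ for all $i,j$ and all integers $k\geq1$.
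\end{assumption}

The case $k=1$ and Jensen's inequality give $\eta_*\leq\kappa$. All three assumptions pass from $W$ to $W^*$.

\begin{example}[The model of \cite{LY}]\label{ex:LY}
Condition \eqref{eq:moments} implies Assumption~\ref{a:bernstein} with $\gamma=\max(\beta,1)$ and $\kappa=K^3(6\ee^3)^\beta\eta_*$, where we may take $K\geq1$. Indeed, $p=k+2$ gives $\E|W_{ij}|^{k+2}\leq(K(k+2)^\beta\eta_{ij})^{(k+2)/2}$, and $(k+2)^{k+2}\leq\ee^{k+2}(k+2)!\leq(6\ee^3)^kk!$.
\end{example}

\begin{example}[Weighted regular graphs]\label{ex:graph}
Let $A$ be the adjacency matrix of an $r$-regular graph, and let $W_{ij}=A_{ij}\xi_{ij}/\sqrt r$, where the $\xi_{ij}$ are independent copies of a centered variable $\xi$ of variance one. Then $\eta=A/r$. For uniform signs one can take $\gamma=1$ and $\kappa=1/r$.
\end{example}

\begin{example}[Random sparsity]
Let each entry be $\pm r^{-1/2}$ with probability $r/2n$ each, and $0$ otherwise. Then $\eta=J/n$, $\gamma=1$ and $\kappa=1/r$. For $r=o(n)$, this model does not satisfy \eqref{eq:moments} with fixed $K,\beta$.
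\end{example}

Let $W_1,\dots,W_d$ be independent copies of $W$, and set
\[Y=\frac1d\sum_{s=1}^dW_s\otimes\overline W_s,\qquad\text{so that}\qquad\E Y=\hat\eta.\]
We bound $Y-\E Y$ together with a deterministic term $\hat B$, because separating them by the triangle inequality would lose the exact constant.

\begin{theorem}\label{th:norm}
Under Assumptions~\ref{a:indep}--\ref{a:bernstein}, let $B\in\mathcal M_n(\CC)$, $0<\delta\leq1$ and $t\geq\log n$. With probability at least $1-\ee^{-t}$,
\begin{equation}\label{eq:norm}
\big\|\hat B+Y-\E Y\big\|\leq(1+\delta)\left(\frac{\varphi(\sqrt d\,\|B\|)}{\sqrt d}+\frac2d\right)+\frac{C\kappa}{\delta^{\gamma+3}}\left(\sqrt{\frac td}+\frac{t^\gamma}d\right).
\end{equation}
\end{theorem}

For $B=0$ the main term is $2/\sqrt d+2/d$. No relation between $n$, $d$ and $\kappa$ is assumed.

\subsection{Operators with the same moments as the entries} \hfill\vspace{0.1cm}

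A \emph{site} is a triple $e=(s,i,j)$ with $1\leq s\leq d$ and $\eta_{ij}>0$. We call $s,i,j$ its colour, row and column, and write
\[\eta_e=\eta_{ij},\qquad E_e=E_{ij},\qquad w_e^+=(W_s)_{ij},\qquad w_e^-=\overline{w_e^+}.\]
The set of sites of colour $s$ is $\cE_s$. Fix $0<\delta\leq1$, and put
\[L=1+2\delta\leq3,\qquad\mu=4\sqrt\kappa/\delta.\]

\begin{lemma}\label{lem:site}
For each site $e$ there are a Hilbert space $\cH_e=\bigoplus_{k\geq0}\cH_{e,k}$, with $\cH_{e,0}$ spanned by a unit vector $\Omega_e$, and operators
\[\ow_e^\sigma=\oc_e^\sigma+\oa_e^\sigma+\ot_e^\sigma,\qquad\oc_e^\sigma=u_e^\sigma\Omega_e^*,\qquad\oa_e^\sigma=\Omega_e(v_e^\sigma)^*\qquad(\sigma=\pm),\]
defined on the algebraic sum of the $\cH_{e,k}$, such that:
\begin{enumerate}
\item[(a)] $u_e^\sigma\in\cH_{e,1}$, $v_e^\sigma\perp\Omega_e$, and $\|u_e^\sigma\|^2,\|v_e^\sigma\|^2\leq L\eta_e$;
\item[(b)] $\ot_e^\sigma$ maps $\cH_{e,k}$ to $\cH_{e,k+1}$ with norm at most $\mu k^{\gamma/2}$, so in particular $\ot_e^\sigma\Omega_e=0$;
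\item[(c)] $\ot_e^\sigma\oc_e^{\sigma'}=\tilde u\Omega_e^*$ and $\oa_e^\sigma\ot_e^{\sigma'}=\Omega_e\tilde v^*$, with $\tilde u,\tilde v\perp\Omega_e$ and $\|\tilde u\|^2,\|\tilde v\|^2\leq C\kappa\eta_e/\delta$;
\item[(d)] $\langle\Omega_e,\ow_e^{\sigma_k}\cdots\ow_e^{\sigma_1}\Omega_e\rangle=\E(w_e^{\sigma_k}\cdots w_e^{\sigma_1})$ for all $k$ and all signs $\sigma_1,\dots,\sigma_k$.
\end{enumerate}
\end{lemma}

We do not require $\ow_e^-$ to be the adjoint of $\ow_e^+$, or to commute with it.

\begin{proof}
We drop the index $e$. Let $Qg=g-\E g$. For a word in the letters $\pm$, define its Boolean cumulant
\[\chi(\sigma_k\cdots\sigma_1)=\E\big(w^{\sigma_k}Qw^{\sigma_{k-1}}Q\cdots Qw^{\sigma_1}\big),\]
where each $Q$ acts on everything to its right. This vanishes for $k=1$. For $k\geq2$, the rightmost $Q$ has no effect, and the others have norm at most $2$ on every $L^q$. H\"older's inequality therefore bounds the cumulant by $2^{k-2}\E|w^+|^k$. Hence, for a word $\omega$ of length $|\omega|=k\geq2$,
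\begin{equation}\label{eq:cumulant}
|\chi(\sigma\omega)|\leq\eta\,(2\sqrt\kappa)^{k-1}((k-1)!)^{\gamma/2}.
\end{equation}

Let $\cH$ be the orthogonal sum of $\CC\Omega$, of $\mathcal L=\mathrm{span}(w^+,w^-)\subset L^2$, and of a space with an orthonormal basis $[\omega]$ indexed by the nonempty words. Give $\mathcal L$ degree $1$ and $[\omega]$ degree $|\omega|$. Set
\[u^\sigma=w^\sigma+\sqrt{\delta\eta}\,[\sigma],\qquad\ot^\sigma[\omega]=\mu|\omega|^{\gamma/2}[\sigma\omega],\qquad\ot^\sigma=0\ \text{ on }\CC\Omega\oplus\mathcal L.\]
Let $v^\sigma$ be orthogonal to $\Omega,[+],[-]$, with $\langle v^\sigma,g\rangle=\E(w^\sigma g)$ for $g\in\mathcal L$, and
\[\langle v^\sigma,[\omega]\rangle=\frac{\chi(\sigma\omega)}{\sqrt{\delta\eta}\,\mu^{k-1}((k-1)!)^{\gamma/2}}\qquad\text{for }|\omega|=k\geq2.\]
By \eqref{eq:cumulant}, this coefficient has modulus at most $\sqrt{\eta/\delta}\,(\delta/2)^{k-1}$. Thus
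\[\|u^\sigma\|^2=(1+\delta)\eta,\qquad\|v^\sigma\|^2\leq\eta+\frac\eta\delta\sum_{k\geq2}2^k(\delta^2/4)^{k-1}\leq(1+2\delta)\eta.\]
This proves (a), and (b) holds by definition. For (c), we have $\|\tilde u\|^2=\mu^2\delta\eta=16\kappa\eta/\delta$ and
\[\|\tilde v\|^2\leq\frac{\mu^2\eta}{\delta}\sum_{k\geq1}2^kk^\gamma(\delta^2/4)^k\leq C\mu^2\delta\eta.\]

For (d), let $q=I-\Omega\Omega^*$. Insert $\Omega\Omega^*+q$ between consecutive factors on the left side, and $\E+Q$ on the right side. Both sides become sums over the partitions of $\{1,\dots,k\}$ into intervals, with one factor per interval. It is therefore enough to check that
\[\langle\Omega,\ow^{\sigma_k}q\,\ow^{\sigma_{k-1}}q\cdots q\,\ow^{\sigma_1}\Omega\rangle=\chi(\sigma_k\cdots\sigma_1).\]
For $k=1$ both sides vanish. For $k\geq2$ the left side is $\langle v^{\sigma_k},\ot^{\sigma_{k-1}}\cdots\ot^{\sigma_2}u^{\sigma_1}\rangle$, which equals the right side by the definition of $v^{\sigma_k}$.
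\end{proof}

From now on, $\cH=\bigotimes_e\cH_e$ and $\Omega=\bigotimes_e\Omega_e$. Operators with index $e$ act on the factor $\cH_e$. We use two orthogonal decompositions of $\cH$. The first has a block $\bigotimes_e\cH_{e,\nu_e}$ for each family $\nu$ of nonnegative integers; this block has \emph{degree} $\sum_e\nu_e$. The second is coarser. It has a block for each set $S$ of \emph{occupied} sites, namely the sum of the previous blocks with $\{e:\nu_e\geq1\}=S$.

For an operator on a space $\CC^m\otimes\cH$, let $\|\cdot\|_{(N)}$ be the norm of its restriction to vectors of degree at most $N$. Such vectors only involve blocks with $|S|\leq N$. Each of $\oc_e^\sigma,\oa_e^\sigma,\ot_e^\sigma$ raises the degree by at most one.

Suppose that a random matrix $M$ is written as a polynomial in the $w_e^\pm$, with matrix coefficients. Its \emph{lift} $\mathsf M$ is obtained by substituting $\ow_e^\pm$ for $w_e^\pm$, in the order written. By independence and Lemma~\ref{lem:site}(d),
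\begin{equation}\label{eq:lift}
\E\langle y,Mx\rangle=\langle y\otimes\Omega,\mathsf M(x\otimes\Omega)\rangle.
\end{equation}
A product of lifts is a lift of the product.

\begin{lemma}\label{lem:transfer}
Let $t\geq\log n$ and $N=4\lceil3t/(2\delta)\rceil$, so that $N\leq12t/\delta$. Let $M$ be a square matrix of size at most $n^2$. Suppose that $M$ and $M^*$ are written as polynomials of degree at most $2$ in the $w_e^\pm$, with lifts satisfying $\|\mathsf M\|_{(N-1)},\|\mathsf M'\|_{(N-1)}\leq\Gamma$. Then $\PP(\|M\|>\ee^\delta\Gamma)\leq\ee^{-t}$.
\end{lemma}

\begin{proof}
Let $p=N/4$. In $(\mathsf M'\mathsf M)^p(x\otimes\Omega)$, each factor acts on a vector of degree at most $N-2$. By \eqref{eq:lift}, $\E\tr(M^*M)^p\leq n^2\Gamma^{2p}$. Markov's inequality bounds the probability by $n^2\ee^{-2p\delta}\leq\ee^{-t}$.
\end{proof}

Our norm estimates use a block form of Schur's test. Let $\oU=(\oU_{yx})$ be an operator between two orthogonal sums. Suppose that $\oU_{yx}$ vanishes outside a set of pairs, written as arrows $x\to y$, and that $\|\oU_{yx}\|^2\leq\alpha_{yx}\alpha'_{yx}$ on arrows, with nonnegative weights. By Cauchy--Schwarz,
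\[\|(\oU F)_y\|^2\leq\Big(\sum_{x'\to y}\alpha'_{yx'}\Big)\sum_{x\to y}\alpha_{yx}\|F_x\|^2.\]
Summing over $y$ gives
\begin{equation}\label{eq:schur}
\|\oU\|^2\leq\sup_x\sum_{y:\,x\to y}\alpha_{yx}\sum_{x':\,x'\to y}\alpha'_{yx'}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:norm}} \hfill\vspace{0.1cm}

In Lemmas~\ref{lem:linear}--\ref{lem:remainder}, $N\geq1$ is an arbitrary integer. For a fixed sign $\sigma$, set
\[\oC_s=\sum_{e\in\cE_s}E_e\otimes\oc_e^\sigma,\qquad\oA_s=\sum_{e\in\cE_s}E_e\otimes\oa_e^\sigma,\qquad\oT_s=\sum_{e\in\cE_s}E_e\otimes\ot_e^\sigma.\]
For a family $\oU=(\oU_s)_{s\leq d}$, define $\row(\oU):(F_s)_s\mapsto\sum_s\oU_sF_s$ and $\col(\oU):F\mapsto(\oU_sF)_s$. If each $\oV_s$ raises the degree by at most one, then
\begin{equation}\label{eq:rowcol}
\Big\|\sum_s\oU_s\oV_s\Big\|_{(N-1)}\leq\|\row(\oU)\|_{(N)}\|\col(\oV)\|_{(N)}.
\end{equation}

\begin{lemma}\label{lem:linear}
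The following bounds hold, and remain true with $E_e^*$ in place of $E_e$:
\begin{align*}
\|\row(\oC)\|_{(N)}^2,\ \|\col(\oA)\|_{(N)}^2&\leq L(1+\kappa N),\\
\|\col(\oC)\|_{(N)}^2,\ \|\row(\oA)\|_{(N)}^2&\leq L(d+\kappa N),\\
\|\row(\oT)\|_{(N)}^2,\ \|\col(\oT)\|_{(N)}^2&\leq\mu^2N^\gamma.
\end{align*}
The first two lines hold for any $L>0$ and any vectors $u_e,v_e\perp\Omega_e$ of squared norm at most $L\eta_e$.
\end{lemma}

\begin{proof}
Rows and columns both have the form $\sum_e|h(e)\rangle\langle g(e)|\otimes(\cdot)_e$. For $e=(s,i,j)$, we have $h(e)=i$ and $g(e)=(s,j)$ in a row, and $h(e)=(s,i)$ and $g(e)=j$ in a column. In both cases, distinct sites with the same $g$ have distinct $h$.

For $\oC$, use the blocks $(g,S)$ with $|S|\leq N$. The arrows are $(g(e),S)\to(h(e),S\cup\{e\})$ for $e\notin S$. Take $\alpha=L\eta_e$ and $\alpha'=1$. The sum in \eqref{eq:schur} is at most
\[\sum_{e:\,g(e)=g}L\eta_e\big(1+\#\{f\in S:h(f)=h(e)\}\big)\leq L\Big(\sum_{e:\,g(e)=g}\eta_e+\kappa N\Big).\]
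The last sum is at most $1$ for a row and at most $d$ for a column.

The operators $\oA_s$ preserve the subspace $\{|S|\leq N\}$. Their adjoints have the form of the $\oC_s$, with $E_e^*$ and $v_e$ in place of $E_e$ and $u_e$. So the bounds just proved on this subspace give those for $\oA$.

For $\oT$, use the blocks $(g,\nu)$ of degree at most $N$. The arrows are $(g(e),\nu)\to(h(e),\nu+\mathbf 1_e)$ for $\nu_e\geq1$. Take $\alpha=1$ and $\alpha'=\mu^2\nu_e^\gamma$. An arrow entering $(h(e),\nu+\mathbf 1_e)$ is specified by a site $f$ with $h(f)=h(e)$, and has $\alpha'\leq\mu^2\nu_f^\gamma$. The sum in \eqref{eq:schur} is thus at most
\[\sum_{e:\,g(e)=g}\ \sum_{f:\,h(f)=h(e)}\mu^2\nu_f^\gamma\leq\mu^2\sum_f\nu_f^\gamma\leq\mu^2N^\gamma.\]
Replacing $E_e$ by $E_e^*$ only exchanges the roles of the rows and columns of $\eta$.
\end{proof}

We now consider
\[X=d(Y-\E Y)=\sum_s\sum_{e,f\in\cE_s}E_e\otimes E_f\,\big(w_e^+w_f^--\mathbf 1_{e=f}\,\eta_e\big).\]
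Write its lift as $\oX=\oX_\uparrow+\oX_\downarrow+\oX_0$, where
\[\oX_\uparrow=\sum_s\sum_{e,f\in\cE_s}E_e\otimes E_f\otimes\oc_e^+\oc_f^-,\qquad\oX_\downarrow=\sum_s\sum_{e,f\in\cE_s}E_e\otimes E_f\otimes\oa_e^+\oa_f^-.\]
The terms with $e=f$ vanish in these two sums. Replacing each $E_e$ by $E_e^*$ and exchanging the signs gives a lift $\oX'=\oX'_\uparrow+\oX'_\downarrow+\oX'_0$ of $X^*$. The next two lemmas apply to it as well.

\begin{lemma}\label{lem:pair}
Let $R=2\kappa d+4\kappa N+\kappa^2N(d+N)$. Then
\[\|\oX_\uparrow\|_{(N)}^2,\ \|\oX_\downarrow\|_{(N)}^2\leq L^2(d+R),\qquad\|\Delta\oX_\uparrow\|_{(N)}^2,\ \|\oX_\downarrow\Delta\|_{(N)}^2\leq L^2R.\]
\end{lemma}

\begin{proof}
We bound $\oX_\uparrow$ and $\Delta\oX_\uparrow$ on $\{|S|\leq N\}$, using only that $u_e^\pm\perp\Omega_e$ and $\|u_e^\pm\|^2\leq L\eta_e$. The other two bounds then follow by taking adjoints, as in Lemma~\ref{lem:linear}.

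The arrows are
\begin{equation}\label{eq:arrows}
(j,l,S)\to(i,k,S'),\qquad S'=S\cup\{e,f\},\quad e=(s,i,j),\quad f=(s,k,l),
\end{equation}
with $e\neq f$ and $e,f\notin S$. The two ends of an arrow determine $(e,f)$, so the corresponding block has squared norm at most $L^2\eta_{ij}\eta_{kl}$. Write $S_s=S\cap\cE_s$. We choose weights that depend on the occupation of the colour $s$:
\[\alpha=L^2\eta_{ij}\eta_{kl}\,(|S_s|+1),\qquad\alpha'=\frac1{|S_s|+1}=\frac1{|S'_s|-1}.\]

Let $m_s(i,k;S)$ be the number of ordered pairs of distinct elements of $S_s$ with rows $i$ and $k$. Let $n_{si}$ be the number of elements of $S_s$ in row $i$. Set
\[D(i,k;S)=\sum_{s:\,|S_s|\geq2}\frac{m_s(i,k;S)}{|S_s|-1}.\]
Since $\sum_{i,k}m_s(i,k;S)=|S_s|(|S_s|-1)$, we have $\sum_{i,k}D(i,k;S)\leq N$.

Arrows entering $(i,k,S')$ correspond to the ordered pairs of distinct elements of $S'$ that have a common colour and rows $i,k$. Their total $\alpha'$-weight is therefore $D(i,k;S')$. Along the arrow \eqref{eq:arrows}, only the colour $s$ changes, and
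\[m_s(i,k;S')=m_s(i,k;S)+(1+\mathbf 1_{i=k})(1+n_{si}+n_{sk}).\]
It follows that
\[(|S_s|+1)D(i,k;S')\leq\mathbf 1_{i\neq k}+2\cdot\mathbf 1_{i=k}+2(n_{si}+n_{sk})+(|S_s|+1)D(i,k;S).\]
Multiply by $\eta_{ij}\eta_{kl}$ and sum over $s,i,k$. By Assumption~\ref{a:sub} and $\eta_*\leq\kappa$, the four terms contribute at most
\[d,\qquad2\kappa d,\qquad4\kappa N,\qquad(d+N)\kappa^2N.\]
Now \eqref{eq:schur} gives the bound on $\oX_\uparrow$. For $\Delta\oX_\uparrow$, only targets with $i=k$ occur, so the first term is absent.
\end{proof}

For the remainder $\oX_0$, put
\begin{equation}\label{eq:G}
G=\sqrt{L(1+\kappa N)}+\mu N^{\gamma/2}\leq\sqrt L+2\mu N^{\gamma/2}.
\end{equation}

\begin{lemma}\label{lem:remainder}
We have $\|\oX_0\|_{(N-1)}\leq2G^2+C\sqrt{\kappa d(1+\kappa N)/\delta}+4\kappa N$.
\end{lemma}

\begin{proof}
Operators at different sites commute. At a single site, $\oc_e^-\ot_e^+=\ot_e^-\oa_e^+=0$, and $\oa_e^+\oc_e^-=\eta_e\Omega_e\Omega_e^*$ by Lemma~\ref{lem:site}(d). Expanding the product therefore gives, for all $e,f$,
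\begin{align*}
\ow_e^+\ow_f^--\mathbf 1_{e=f}\eta_e={}&\oc_e^+\oc_f^-+\oa_e^+\oa_f^-+(\oc_e^++\ot_e^+)(\oa_f^-+\ot_f^-)\\
&+\oc_f^-(\oa_e^++\ot_e^+)+\ot_f^-\oa_e^++\mathbf 1_{e=f}\mathsf D_e,
\end{align*}
where
\[\mathsf D_e=\ot_e^+\oc_e^-+\oa_e^+\ot_e^--\big(\oc_e^-\oa_e^++\eta_e(I-\Omega_e\Omega_e^*)\big).\]
Let $\oC_s^+,\oA_s^+,\oT_s^+$ have sign $+$ and act on the first copy of $\CC^n$. Let $\oC_s^-,\oA_s^-,\oT_s^-$ have sign $-$ and act on the second copy. Then
\[\oX_0=\sum_s(\oC_s^++\oT_s^+)(\oA_s^-+\oT_s^-)+\sum_s\big(\oC_s^-(\oA_s^++\oT_s^+)+\oT_s^-\oA_s^+\big)+\sum_eE_e\otimes E_e\otimes\mathsf D_e.\]
By \eqref{eq:rowcol} and Lemma~\ref{lem:linear}, each of the first two sums contributes at most $G^2$.

The third sum is a copy of $\sum_eE_e\otimes\mathsf D_e$ on the range of $\Delta$. The norm of a sum $\sum_s\oU_s$ is at most $\sqrt d$ times that of $\row(\oU)$, and at most $\sqrt d$ times that of $\col(\oU)$. Apply the first line of Lemma~\ref{lem:linear} to the vectors of Lemma~\ref{lem:site}(c). The parts $\ot_e^+\oc_e^-$ and $\oa_e^+\ot_e^-$ then contribute at most $C\sqrt{\kappa d(1+\kappa N)/\delta}$.

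The last part of $\mathsf D_e$ has norm at most $(L+1)\eta_e\leq4\kappa$. It preserves each block $S$, and vanishes on it unless $e\in S$. It therefore contributes at most $4\kappa N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norm}]
Take $N$ as in Lemma~\ref{lem:transfer}, and set
\[\theta=\sqrt d\,\|B\|,\qquad\varepsilon=\delta\sqrt d+\delta^{-3}\kappa\big(\sqrt{dN}+N^\gamma\big).\]
We have the elementary bounds
\[\sqrt{\kappa d/\delta}\leq\delta\sqrt d+\delta^{-2}\kappa\sqrt d,\qquad\sqrt{\kappa N}\leq\delta+\kappa N/\delta,\qquad G^2\leq(1+\delta)L+8\mu^2N^\gamma/\delta.\]
With these, Lemmas~\ref{lem:pair} and~\ref{lem:remainder} give, on vectors of degree at most $N-1$,
\[\|\oX_\uparrow\|,\|\oX_\downarrow\|\leq\sqrt d+C\varepsilon,\qquad\|\Delta\oX_\uparrow\|,\|\oX_\downarrow\Delta\|\leq C\varepsilon,\qquad\|\oX_0\|\leq2+C\varepsilon.\]
Let $F,F'$ be unit vectors, with $F$ of degree at most $N-1$. Put $a=\|(I-\Delta)F\|$ and $a'=\|(I-\Delta)F'\|$. Then
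\begin{align*}
\big|\langle F',(d\hat B+\oX)F\rangle\big|&\leq\sqrt d\,\Big(\theta\sqrt{(1-a^2)(1-a'^2)}+a'+a\Big)+2+C\varepsilon\\
&\leq\sqrt d\,\varphi(\theta)+2+C\varepsilon.
\end{align*}
The last step uses the arithmetic-geometric mean inequality and \eqref{eq:phi}. The same bound holds for $d\hat B^*+\oX'$.

By Lemma~\ref{lem:transfer}, $\|d\hat B+X\|\leq\ee^\delta(\sqrt d\,\varphi(\theta)+2+C\varepsilon)$ with probability at least $1-\ee^{-t}$. Since $N\leq12t/\delta$ and $\varphi\geq2$, this bound is at most
\[(1+C\delta)\big(\sqrt d\,\varphi(\theta)+2\big)+C\delta^{-\gamma-3}\kappa\big(\sqrt{dt}+t^\gamma\big).\]
Divide by $d$ and replace $\delta$ by $\delta/C$.
\end{proof}

\section{Implications for random quantum channels}\label{sec:channels}

Let $\Phi$, $\Sigma$ and $\tilde\Phi$ be as in \eqref{eq:model}. We strengthen Assumption~\ref{a:sub} so that $\E\Sigma=I$.

\begin{assumption}\label{a:stoch}
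The matrix $\eta$ is doubly stochastic.
\end{assumption}

This also holds for the channels in \cite{LY}: there the column sums equal $1$ and the row sums are at most $1$, which forces the row sums to equal $1$. The constant vector is then a top left and right singular vector of $\eta$. Hence
\begin{equation}\label{eq:s2}
\|\eta-J/n\|=s_2(\eta),\qquad\eta_*\leq s_2(\eta)+1/n.
\end{equation}
When $\Sigma$ is invertible, the matrix of $\tilde\Phi$ is $\tilde Y=Y(\Sigma^{-1/2}\otimes\overline\Sigma^{-1/2})$, so that
\begin{equation}\label{eq:compare}
\|\Sigma\|^{-1}s_2(\Phi)\leq s_2(\tilde\Phi)\leq\|\Sigma^{-1}\|\,s_2(\Phi).
\end{equation}

\subsection{Upper bounds} \hfill\vspace{0.1cm}

\begin{lemma}\label{lem:Sigma}
Under Assumptions~\ref{a:indep}--\ref{a:stoch}, let $0<\delta\leq1$ and $t\geq\log n$. With probability at least $1-\ee^{-t}$,
\begin{equation}\label{eq:Sigma}
\|\Sigma-I\|\leq(1+\delta)\left(\frac2{\sqrt d}+\frac1d\right)+C_\delta\left(\sqrt{\frac{\kappa t^\gamma}d}+\frac{\kappa t^\gamma}d\right).
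\end{equation}
\end{lemma}

\begin{proof}
Take $N$ as in Lemma~\ref{lem:transfer}. A lift of $d\Sigma$ is
\[\sum_s(\oC_s'+\oA_s'+\oT_s')(\oC_s+\oA_s+\oT_s),\]
where the unprimed operators use $E_e$ and the sign $+$, and the primed ones use $E_e^*$ and the sign $-$. Let $G$ be as in \eqref{eq:G}, and let $G_d=\sqrt{L(d+\kappa N)}$. By \eqref{eq:rowcol} and Lemma~\ref{lem:linear}, the terms other than $\sum_s\oA'_s\oC_s$ contribute at most $2GG_d+G^2$.

The operator $\sum_s\oA'_s\oC_s$ is the sum of $E_e^*E_f\otimes\oa_e^-\oc_f^+$ over the pairs $e,f$ with the same colour and the same row. On the block $(j,S)$, the terms with $e=f$ act as the scalar $\sum\eta_e$, where $e$ runs over the sites in column $j$ outside $S$. For $|S|\leq N$, this scalar lies in $[d-\kappa N,d]$.

A term with $e\neq f$ maps $(j,S)$ to $(j',S')$, where $S'=(S\setminus\{e\})\cup\{f\}$ and $j,j'$ are the columns of $f,e$. Given the source, $e\in S$ determines $f$. Given the target, $f\in S'$ determines $e$. So at most $N$ arrows leave or enter any block, and each has norm at most $L\kappa$. By \eqref{eq:schur}, these terms contribute at most $L\kappa N$.

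The self-adjoint matrix $d(\Sigma-I)$ thus has a lift whose $\|\cdot\|_{(N-1)}$ norm is at most
\[2GG_d+G^2+4\kappa N\leq L(2\sqrt d+1)+C_\delta\big(\sqrt{d\kappa t^\gamma}+\kappa t^\gamma\big).\]
Apply Lemma~\ref{lem:transfer}, and replace $\delta$ by $\delta/C$.
\end{proof}

\begin{theorem}\label{th:channel}
Under Assumptions~\ref{a:indep}--\ref{a:stoch}, let $0<\delta\leq1$ and $t\geq\log n$. Let $\Lambda$ be the right side of \eqref{eq:norm} with $\|B\|=s_2(\eta)$, and let $\zeta$ be the right side of \eqref{eq:Sigma}. With probability at least $1-2\ee^{-t}$, the following hold.
\begin{enumerate}
\item $|s_1(\Phi)-1|\leq\Lambda$ and $s_2(\Phi)\leq\Lambda$.
\item If $\zeta<1$, then $\tilde\Phi$ is defined, and $s_2(\tilde\Phi),|\lambda_2(\tilde\Phi)|\leq\tilde\Lambda:=\Lambda/(1-\zeta)$.
\item If moreover $\tilde\Lambda<1$, then $\tilde\Phi$ has a unique fixed state, with entropy at least $\log n+\log(1-\tilde\Lambda^2)$.
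\end{enumerate}
\end{theorem}

\begin{proof}
For $B=\eta-J/n$ we have $\hat B+Y-\E Y=Y-\psi\psi^*$. By Theorem~\ref{th:norm}, \eqref{eq:s2} and Lemma~\ref{lem:Sigma}, we have $\|Y-\psi\psi^*\|\leq\Lambda$ and $\|\Sigma-I\|\leq\zeta$ with the stated probability. Weyl's inequalities give (1).

If $\zeta<1$, then $\tilde\Phi$ is defined and TP, so $\psi^*\tilde Y=\psi^*$. Consequently
\[\tilde Y-\psi\psi^*=(I-\psi\psi^*)(Y-\psi\psi^*)\big(\Sigma^{-1/2}\otimes\overline\Sigma^{-1/2}\big)\]
has norm at most $\tilde\Lambda$. This bounds $s_2(\tilde\Phi)$. It also bounds the norm of $\tilde\Phi$ on the invariant hyperplane of traceless matrices, which gives (2) and the uniqueness in (3).

The fixed state $\rho$ satisfies $\rho-I/n=(\tilde\Phi-\Pi)(\rho)$, so $\|\rho\|_2^2\leq1/n+\tilde\Lambda^2\|\rho\|_2^2$. Its entropy is at least $-\log\|\rho\|_2^2$, and (3) follows.
\end{proof}

\begin{corollary}\label{cor:order}
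Suppose that Assumptions~\ref{a:indep} and~\ref{a:stoch} and condition \eqref{eq:moments} hold. Let $\gamma=\max(\beta,1)$, and let $b$ be given by \eqref{eq:b}. There are $c,C>0$, depending only on $K$ and $\beta$, such that with probability at least $1-2/n$:
\begin{enumerate}
\item $|s_1(\Phi)-1|\leq Cb$ and $s_2(\Phi)\leq Cb$;
\item if $d\geq6$ and $\eta_*(\log n)^\gamma\leq cd$, then $\tilde\Phi$ is defined and $s_2(\tilde\Phi),|\lambda_2(\tilde\Phi)|\leq Cb$.
\end{enumerate}
\end{corollary}

\begin{proof}
For every $a>0$ we have
\begin{equation}\label{eq:amgm}
\eta_*\sqrt{\frac{\log n}d}\leq a\,s_2(\eta)+\frac1{\sqrt d}+\frac{\eta_*\log n}{2ad}.
\end{equation}
Indeed, if $\eta_*\leq2/n$, the left side is at most $1/\sqrt d$. Otherwise $\eta_*\leq2s_2(\eta)$ by \eqref{eq:s2}, and we use $\sqrt x\leq a/2+x/(2a)$.

By Example~\ref{ex:LY}, we may take $\kappa=C\eta_*$. Apply Theorem~\ref{th:channel} with $t=\log n$ and $\delta=0.01$. Since $\varphi(\theta)\leq2+\theta$, inequality \eqref{eq:amgm} gives $\Lambda\leq Cb$. Finally $1.01(2/\sqrt6+1/6)<0.994$, so $\zeta\leq0.995$ in case (2) if $c$ is small enough.
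\end{proof}

\subsection{The exact constant} \hfill\vspace{0.1cm}

In limit statements, we set $s_2(\tilde\Phi)=\infty$ when $\Sigma$ is singular.

\begin{theorem}\label{th:limit}
Consider a sequence of models satisfying Assumptions~\ref{a:indep}--\ref{a:stoch}, with $\gamma$ fixed and $n\to\infty$. Suppose that $d\to\infty$, that $\theta_n=\sqrt d\,s_2(\eta)$ is bounded, and that
\begin{equation}\label{eq:regime}
\kappa\sqrt{\log n}\to0,\qquad\frac{\kappa(\log n)^\gamma}{\sqrt d}\to0.
\end{equation}
Then $\sqrt d\,s_2(\Phi)-\varphi(\theta_n)$ and $\sqrt d\,s_2(\tilde\Phi)-\varphi(\theta_n)$ tend to $0$ in probability.
\end{theorem}

In Example~\ref{ex:LY}, the first condition in \eqref{eq:regime} follows from the second. Indeed, \eqref{eq:s2} gives $\eta_*^2\log n\leq\theta_n\eta_*\log n/\sqrt d+(\log n)/n$.

\begin{proof}
Passing to subsequences, we may assume that $\theta_n\to\theta$. By Lemma~\ref{lem:Sigma}, $\|\Sigma-I\|\to0$ in probability, so by \eqref{eq:compare} it suffices to treat $\Phi$. The upper bound is Theorem~\ref{th:channel}, with $t=\log n$ and an arbitrarily small fixed $\delta$. For the lower bound, set
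\[H=\frac1{\sqrt d}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad Z=\sqrt d\begin{pmatrix}0&\hat\eta\\\hat\eta^*&0\end{pmatrix},\qquad P=\begin{pmatrix}\Delta&0\\0&\Delta\end{pmatrix}.\]
The second largest eigenvalue of $H+Z$ is $\sqrt d\,s_2(\Phi)$. By Theorem~\ref{th:norm}, $\|H\|\leq3$ with probability tending to one.

\emph{Step 1: relations between the lifts.} Use the operators of Section~\ref{sec:norm} with $\delta=1$. In Steps 1 and 2, the symbols $O(\cdot)$ and $o(\cdot)$ for operators refer to $\|\cdot\|_{(N)}$, for every fixed $N$. Put
\[\oH_\uparrow=\frac1{\sqrt d}\begin{pmatrix}0&\oX_\uparrow\\\oX'_\uparrow&0\end{pmatrix},\qquad\oH_\downarrow=\frac1{\sqrt d}\begin{pmatrix}0&\oX_\downarrow\\\oX'_\downarrow&0\end{pmatrix}.\]
Since $\kappa\to0$ and $d\to\infty$, Lemmas~\ref{lem:pair} and~\ref{lem:remainder} show that these operators are $O(1)$, and that the lift $\oH$ of $H$ satisfies
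\begin{equation}\label{eq:relations}
\oH=\oH_\uparrow+\oH_\downarrow+o(1),\qquad P\oH_\uparrow=o(1),\qquad\oH_\downarrow P=o(1).
\end{equation}
We claim that also
\begin{equation}\label{eq:shift}
\oH_\downarrow\oH_\uparrow=I+o(1).
\end{equation}

Given a block $(j,l,S)$ with $|S|\leq N$, call a triple $(s,i,k)$ \emph{fresh} if $i\neq k$ and no element of $S$ lies in row $i$ or row $k$. The other triples have total weight $\sum\eta_{ij}\eta_{kl}\leq(2N+1)\kappa d$. Write $\oX_\uparrow=\oU+\oV$, where $\oU$ keeps the arrows \eqref{eq:arrows} that come from fresh triples. At most $(N+2)^2$ arrows enter any target, so \eqref{eq:schur} gives
\[\|\oV\|_{(N)}^2\leq L^2(N+2)^2(2N+1)\kappa d=o(d).\]

After a fresh arrow, $e$ and $f$ are the only occupied sites in rows $i$ and $k$. So the only term of $\oX'_\downarrow$ that can act on the target is $E_e^*\otimes E_f^*\otimes\oa_e^-\oa_f^+$. It returns the original vector multiplied by $\eta_{ij}\eta_{kl}$. By Assumption~\ref{a:stoch}, $\oX'_\downarrow\oU$ therefore acts on $(j,l,S)$ as a scalar in $[d-(2N+1)\kappa d,d]$. Hence $\oX'_\downarrow\oX_\uparrow=dI+o(d)$. The same argument applies to $\oX_\downarrow\oX'_\uparrow$, and \eqref{eq:shift} follows.

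\emph{Step 2: a semicircle law on the range of $P$.} Expand $P(\oH_\uparrow+\oH_\downarrow)^kP$ for fixed $k$. By \eqref{eq:shift}, each word reduces to some $\oH_\uparrow^i\oH_\downarrow^j$, up to $o(1)$. By \eqref{eq:relations}, only the words that reduce to the identity survive. These are the Dyck words of length $k$. Their number $m_k$ is the $k$-th moment of the semicircle law on $[-2,2]$. Thus $P(\oH^k-m_k)P=o(1)$.

For deterministic unit vectors $x=Px$, identity \eqref{eq:lift} now gives
\[\E\|P(H^k-m_k)x\|^2=\big\langle x\otimes\Omega,\big(P(\oH^k-m_k)P\big)^2(x\otimes\Omega)\big\rangle\to0.\]
Write $\tau(g)$ for the integral of $g$ against the semicircle law. For every fixed polynomial $g$, we have shown that
\begin{equation}\label{eq:isotropic}
\|Pg(H)x-\tau(g)x\|\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: two test vectors.} Here $o(1)$ and $O(1)$ are meant in probability. Let $V$ be the span of $(\psi,0)$ and $(0,\psi)$. It lies in the range of $P$ and is invariant under $Z$, and $Z$ has norm $\theta_n$ on $V^\perp$. The vector $x_1=(\psi,\psi)/\sqrt2$ satisfies $Zx_1=\sqrt d\,x_1$. Choose a deterministic unit vector $x=Px\in V^\perp$ with $Zx=\theta_nx$.

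Let $g_0=1,g_1,\dots$ be the orthonormal polynomials of the semicircle law. They satisfy $ug_k(u)=g_{k+1}(u)+g_{k-1}(u)$, with $g_{-1}=0$. Fix a finitely supported real sequence $(\alpha_k)$ with $\sum_k\alpha_k^2=1$. Let $g=\sum_k\alpha_kg_k$, and let $z$ be the projection of $g(H)x$ on $V^\perp$. By \eqref{eq:isotropic},
\[z=g(H)x+o(1),\qquad\|z\|=1+o(1),\qquad Pz=\alpha_0x+o(1).\]
Since $Z=PZP$ and $Pz\in V^\perp$, another application of \eqref{eq:isotropic}, to $ug(u)^2$, gives
\[\langle z,(H+Z)z\rangle=y+o(1),\qquad\text{where}\quad y=2\sum_k\alpha_k\alpha_{k+1}+\theta\alpha_0^2.\]
In the orthonormal basis $x_1,z/\|z\|$, the compression of $H+Z$ is
\[\begin{pmatrix}\sqrt d+O(1)&O(1)\\O(1)&y+o(1)\end{pmatrix}.\]
Its smaller eigenvalue is $y+o(1)$. By the min-max principle, $\sqrt d\,s_2(\Phi)\geq y-o(1)$.

Finally, for $0\leq a<1$, normalized truncations of the sequence $(a^k)_{k\geq0}$ make $y$ arbitrarily close to $2a+\theta(1-a^2)$. The supremum of this quantity is $\varphi(\theta)$.
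\end{proof}

\subsection{Optimality of the threshold} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:lower}
Let $\xi$ be a fixed real centered variable of variance one, with $(\E\xi^{2p})^{1/p}\leq Kp^\gamma$ for all integers $p\geq1$, where $\gamma\geq1$. If $\gamma>1$, assume also that $\PP(\xi^2\geq u^\gamma/K)\geq\ee^{-u}$ for all large $u$. Consider Example~\ref{ex:graph} for any sequence of $r$-regular graphs with $1\leq r\leq n^{1/8}$, and any $d=d_n\geq1$. Then, with probability tending to one as $n\to\infty$,
\[s_2(\Phi),\ s_2(\tilde\Phi)\ \geq\ c\min\left(1,\ s_2(\eta)+\frac1{\sqrt d}+\frac{(\log n)^\gamma}{rd}\right),\]
where $c>0$ depends only on $K$, $\gamma$ and the law of $\xi$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $K$, $\gamma$ and the law of $\xi$. Each vertex shares a neighbour with at most $r(r-1)$ others. So there is a set $\mathcal J$ of at least $n/r^2\geq n^{3/4}$ vertices with pairwise disjoint neighbourhoods. The matrices
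\[\rho_j=\Phi(E_{jj})=\frac1d\sum_sW_s|j\rangle\langle j|W_s^*,\qquad j\in\mathcal J,\]
are independent and have disjoint supports. Moreover $\tr\rho_j=\Sigma_{jj}$, and $\Sigma_{jj'}=0$ for distinct $j,j'\in\mathcal J$.

Call $j$ \emph{$a$-large} if $\|\rho_j\|_2\geq a\max(1,\tr\rho_j)$. We claim that if two elements $j,j'$ of $\mathcal J$ are $a$-large, then $s_2(\Phi),s_2(\tilde\Phi)\geq a$. Indeed, $\Phi$ multiplies norms by at least $a$ on the span of $E_{jj}$ and $E_{j'j'}$. For $\tilde\Phi$, use instead the inputs $\Sigma^{1/2}E_{jj}\Sigma^{1/2}$ and $\Sigma^{1/2}E_{j'j'}\Sigma^{1/2}$. They are orthogonal, have norms $\tr\rho_j$ and $\tr\rho_{j'}$, and are mapped to $\rho_j$ and $\rho_{j'}$.

If each $j$ is $a$-large with probability at least $cn^{-1/4}$, then two such elements exist with probability tending to one. We check this for three values of $a$.

\emph{Low rank.} The variable $\tr\rho_j$ is an average of independent copies of $\xi^2$. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $c$. Since $\rho_j$ has rank at most $d$, we have $\|\rho_j\|_2\geq\tr\rho_j/\sqrt d$. This gives $a=1/(2\sqrt d)$.

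\emph{Aligned columns.} Choose $0<a_0\leq a_1$ with $q=\PP(a_0\leq\xi\leq a_1)>0$; note that $q<1$. Put $c_1=1/(4\log(1/q))$ and $k=\min(d,\lfloor c_1\log n/r\rfloor)$. Suppose that $k\geq1$. With probability $q^{kr}\geq n^{-1/4}$, all the weights in column $j$ of $W_1,\dots,W_k$ lie in $[a_0,a_1]$. Independently, by Markov's inequality, the other Kraus operators contribute at most $2$ to $\tr\rho_j$ with probability at least $1/2$.

On these events, $\tr\rho_j\leq a_1^2+2$. Testing $\rho_j$ on the normalized indicator of the neighbourhood of $j$ gives $\|\rho_j\|_2\geq a_0^2k/d$. We obtain $a=c\min(1,\log n/(rd))$. If $k=0$, then $\log n/(rd)\leq1/(c_1d)$, and this value of $a$ is covered by the previous case.

\emph{One large entry.} Let $\gamma>1$. With probability at least $n^{-1/4}$, a prescribed weight in column $j$ of $W_1$ has square $h\geq c(\log n)^\gamma$. Independently, all other weights contribute at most $2$ to $\tr\rho_j$ with probability at least $1/2$. Then $\|\rho_j\|_2\geq h/(rd)$ and $\tr\rho_j\leq2+h/(rd)$. This gives $a=c\min(1,(\log n)^\gamma/(rd))$.

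Set $b'=1/\sqrt d+(\log n)^\gamma/(rd)$. We have shown that, with probability tending to one,
\begin{equation}\label{eq:bprime}
s_2(\Phi),\ s_2(\tilde\Phi)\geq c\min(1,b').
\end{equation}
This proves the theorem when $b'\geq1$.

Let $b'<1$. Apply Theorem~\ref{th:norm} with $B=0$, and \eqref{eq:amgm} with a small constant $a$. With probability at least $1-1/n$, we get $\|Y-\E Y\|\leq s_2(\eta)/2+Cb'$, and so $s_2(\Phi)\geq s_2(\eta)/2-Cb'$. Together with \eqref{eq:bprime}, this gives $s_2(\Phi)\geq c(s_2(\eta)+b')$. Since $b'<1$, Lemma~\ref{lem:Sigma} gives $\|\Sigma\|\leq C$ with probability at least $1-1/n$. Then \eqref{eq:compare} transfers the bound to $\tilde\Phi$.
\end{proof}

\begin{corollary}\label{cor:graphs}
Consider Example~\ref{ex:graph} with uniform signs and $r=d$. Suppose that $n,d\to\infty$ and $s_2(A)=O(\sqrt d)$.
\begin{enumerate}
\item If $d/(\log n)^{2/3}\to0$, then $\sqrt d\,s_2(\tilde\Phi)\to\infty$ in probability.
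\item If $\liminf d/(\log n)^{2/3}>0$, then $\sqrt d\,s_2(\tilde\Phi)$ is at most a constant with probability tending to one.
\item If $d/(\log n)^{2/3}\to\infty$, then $\sqrt d\,s_2(\tilde\Phi)-\varphi(s_2(A)/\sqrt d)\to0$ in probability.
\end{enumerate}
The same statements hold for $\Phi$.
\end{corollary}

\begin{proof}
Here $\gamma=1$ and $\kappa=\eta_*=1/d$, so $\eta_*\log n/\sqrt d=\log n/d^{3/2}$. The three statements follow from Theorem~\ref{th:lower}, Corollary~\ref{cor:order} and Theorem~\ref{th:limit}, respectively.
\end{proof}

\section{Summary and perspectives}\label{sec:summary}

Random signs turn an optimal $d$-regular classical expander into an optimal quantum expander with $d\to\infty$ Kraus operators exactly when $d$ is at least of order $(\log n)^{2/3}$. Far above this threshold, a graph with $s_2(A)=(2+o(1))\sqrt d$ produces a channel with $s_2(\tilde\Phi)=(5/2+o(1))/\sqrt d$. The Ramanujan constant $2$ is therefore not inherited. By Theorem~\ref{th:limit}, it is recovered for $d\gg(\log n)^{2/3}$ if one keeps $d$ Kraus operators and uses a non-bipartite Ramanujan graph of degree $4d$.

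Theorems~\ref{th:norm} and~\ref{th:channel} only use joint moments of the entries of order $O(t/\delta)$. For fixed $\delta$ and $t=\log n$, they remain true if the entries of $W_1,\dots,W_d$ are merely $k$-wise independent for some $k=O(\log n)$. For signs on a given graph, the standard construction of $k$-wise independent bits then needs $O(\log n\log(nd))$ random bits.

Several questions remain. For fixed $d$, we obtain explicit upper bounds but do not identify the limit of $s_2$, and our bounds for $\tilde\Phi$ do not cover $d\leq5$. In the window $d\asymp(\log n)^{2/3}$ of Corollary~\ref{cor:graphs}, we determine the order of $s_2$ but not the constant. Finally, Theorem~\ref{th:lower} concerns typical weights. It does not rule out that well chosen signs give optimal quantum expanders below the threshold.

\end{document}
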